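\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tpi}{\widetilde{\pi}}

\begin{document}
\title{Sampling from Noisy Function Values:\\ The Optimal Cost of Accuracy Is Dimension-Free}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A black-box simulator often supplies only noisy values of a log-density, and little may be known about the noise beyond a variance bound $\delta^2$. For smooth, strongly log-concave targets in dimension $p$, Li and Spall showed that $\tO(p/\epsilon^2+\delta^2p^3/\epsilon^3)$ such values give accuracy $\epsilon$ in the 2-Wasserstein distance ($W_2$). For memoryless noise, a theorem of Chen, Chewi, Daskalakis and Rakhlin gives $\tO(p+\delta^2p^2/\epsilon)$ in total variation. We prove that the optimal oracle complexity as $\epsilon\to0$ is $\Theta(\delta^2/\epsilon)$, with constants free of the dimension and the condition number and with no logarithmic factor. This holds even when the noise law depends on the whole history. For such noise we also prove the bound $\tO(p+\delta^2p^{3/2}/\epsilon)$, which is the better one at moderate accuracy. For memoryless noise, $O(\delta^2/\epsilon)+\tO(p(1+\delta^2))$ evaluations suffice. A lower bound of order $p+\delta^2/\epsilon$ shows that this is jointly optimal in $p$ and $\epsilon$, up to logarithms, when the noise level and condition number are bounded. The upper bounds hold in both $W_2$ and total variation, with deterministic budgets and without assumptions on third derivatives.
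\end{abstract}

\section{Introduction}

Markov chain Monte Carlo is the usual way to draw from a density $\pi\propto e^{-f}$ on $\R^p$ whose normalizing constant is unknown. Its fastest forms use the gradient of $f$. When $f$ is computed by a stochastic simulator, the sampler may receive neither gradients nor exact values. The relevant cost is then the number of noisy function evaluations needed for one accurate sample.

One approach inserts a difference estimate of $\nabla f$ into Langevin Monte Carlo (LMC). Roy et al.~\cite{roy} used Gaussian directions and obtained $W_2$-accuracy $\epsilon$ with $\tO(\max\{1,\delta^2\}p^2/\epsilon^4)$ evaluations, where $\delta^2$ bounds the noise variance. Li and Spall~\cite{lispall} used simultaneous perturbations (LMC-SPSA) and obtained $\tO(p/\epsilon^2+\delta^2p^3/\epsilon^3)$. Their noise assumption is weak: it concerns two conditional moments of the difference between a pair of errors, and it lets the noise law depend on the past.

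A second approach removes the discretization bias by rejection sampling. Chen, Chewi, Daskalakis and Rakhlin~\cite{ccdr} showed in this way that light-tailed noise permits a cost polylogarithmic in $1/\epsilon$. If only the variance is bounded, their result for function values gives $\tO(p+\delta^2p^2/\epsilon)$ evaluations in total variation. The factor $p^2$ arises because each of about $p$ steps must be accurate to $\epsilon/p$. For stochastic \emph{gradients}, they showed that order $1/\epsilon$ is necessary, and Ou and Wang~\cite{ouwang} found the minimax rate in each fixed dimension, with dimension-dependent constants. These results do not determine how the coefficient of $1/\epsilon$ must grow with $p$.

We show that for function values it need not grow at all. Our samplers use rough evaluations to produce a point together with a numerical label. Because of the noise, the law of the point may be at constant distance from $\pi$. The label is designed so that the importance weight which removes this error has just one unknown ingredient, apart from a constant: the value of $f$ at that point. Precise evaluations are therefore needed only in a final acceptance test, which is a scalar problem.

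The construction draws on several known ideas. We use Barker's acceptance rule~\cite{barker} with estimated energy differences, as in noisy Metropolis methods~\cite{alquier}, and the median of means~\cite{ny}. Our mixing proof adapts the analysis of random-walk Metropolis by Andrieu, Lee, Power and Wang~\cite{alpw} and the spectral profile of~\cite{gmt}. Storing an estimate in the state of a chain is the pseudo-marginal method~\cite{ar}, which was analyzed for bounded weights in~\cite{av}. Vihola, Helske and Franks~\cite{vhf} correct an approximate chain afterwards by importance weights, and Ou and Wang~\cite{ouwang} separate a pilot phase from a final rejection step. For history-dependent noise we use a reverse diffusion with Monte Carlo drift estimates~\cite{rdmc} and importance weights on paths~\cite{pis}; see~\cite{ccrz,cly} for other corrections on path space. The noise lower bound adapts the rare-reply construction of~\cite[Proposition~4.1]{ccdr}.

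With the strong convexity constant normalized to one and $\kappa$ denoting the condition number, the results are as follows.
\begin{itemize}
\item Under the moment conditions of~\cite{lispall}, a noisy Barker chain needs $\tO(\kappa p+\delta^2(\kappa p)^{3/2}/\epsilon)$ evaluations (Theorem~\ref{thm:barker}). The assumptions in~\cite{lispall} on third derivatives and on gradient moments along the chain are not needed.
\item Under the same conditions, $C\delta^2/\epsilon+\tO(\kappa p^3+\delta^2\kappa^{3/2}p^{7/2})$ evaluations suffice, where $C$ is a universal constant (Theorem~\ref{thm:general}).
\item If the noise law depends only on the query points, the bound improves to $C\delta^2/\epsilon+\tO(\kappa p(1+\delta^2))$ (Theorem~\ref{thm:memoryless}).
\item For $\kappa\ge2$, every sampler needs $\Omega(p+\delta^2/\epsilon)$ evaluations (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Preliminaries \& Baselines}

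\paragraph{Oracle and assumptions.}
An evaluation at $x$ returns $\widehat f(x)=f(x)+\zeta$. Our samplers evaluate in pairs and use only the difference
\[
D(x,y)=\widehat f(x)-\widehat f(y)=f(x)-f(y)+\eta .
\]
Let $\mathcal F$ denote the history just before the reply, including the pair $(x,y)$. An oracle is a rule that assigns a law for $\eta$ to every possible history. Each new random number drawn by the sampler is independent of the past. We keep the numbering of~\cite{lispall}, whose A3 and A4 we do not use.

\medskip\noindent
\textbf{Assumption A1.} The function $f$ is $m$-strongly convex.

\smallskip\noindent
\textbf{Assumption A2.} The gradient $\nabla f$ is $M$-Lipschitz.

\smallskip\noindent
\textbf{Assumption A5.} For each queried pair, $\E[\eta\mid\mathcal F]=0$ and $\E[\eta^2\mid\mathcal F]\le2\delta^2$.

\medskip\noindent
In~\cite{lispall}, A5 is written for the pairs that LMC-SPSA queries, whose difference is a multiple of a sign vector. We impose it on the pairs that our samplers query. It holds for all pairs if successive errors $\zeta$ are conditionally centered with conditional variance at most $\delta^2$. One upper bound, Theorem~\ref{thm:memoryless}, also uses the following condition, which holds in the models of~\cite{roy,ccdr}.

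\medskip\noindent
\textbf{Assumption A6} \textit{(Memoryless noise).} The conditional law of $\eta$ given $\mathcal F$ depends only on the pair $(x,y)$.

\paragraph{Notation.}
The sampler knows $m,M,\delta$ and a bound $R$ on the norm of the minimizer $x_*$. We normalize so that $m=1$, $M=\kappa$, $R\ge1$ and $f(0)=0$. For general $m$, replace $R$ and the $W_2$-accuracy $\epsilon$ by $\sqrt m\,R$ and $\sqrt m\,\epsilon$. For $\epsilon\in(0,1]$, a law $\nu$ is \emph{$\epsilon$-accurate} if both $W_2(\nu,\pi)\le\epsilon$ and $\TV(\nu,\pi)\le\epsilon$. Put
\[
\rho=c_0\Bigl(\frac{\epsilon}{\kappa pR}\Bigr)^4,\qquad L=\log(1/\rho),\qquad R_1=R+\sqrt p+\sqrt{2L}.
\]
The letters $C,c$ denote positive universal constants that may change between occurrences and do not depend on $c_0$. The universal constant $c_0\in(0,1)$ is fixed last and is sufficiently small. The notation $\tO$ hides powers of $L$. We write $\Pi$ for the projection onto the ball of radius $R_1$ about $0$, and $[t]_I$ for the projection of $t$ onto an interval $I$. The density of $N(0,hI_p)$ is $\varphi_h$, and $\Phi$ is the standard normal distribution function.

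\paragraph{Standard inequalities.}
Let $\mu\propto e^{-V}$, where $V$ is $\alpha$-strongly convex. We use the following facts.
\begin{itemize}
\item[(F1)] The log-Sobolev and Talagrand inequalities hold~\cite{bgl}:
\[
\tfrac\alpha2W_2^2(\nu,\mu)\le\KL(\nu\|\mu)\le\tfrac1{2\alpha}\E_\nu\|\nabla\log(d\nu/d\mu)\|^2 .
\]
Also, $\mu(g>\E_\mu g+t)\le e^{-\alpha t^2/2}$ for $1$-Lipschitz $g$ and $t\ge0$.
\item[(F2)] By integration by parts, $\E_\mu\|X-\arg\min V\|^2\le p/\alpha$.
\item[(F3)] If $\alpha=1$, the open $d$-neighborhood of a Borel set $S$ has measure at least $\Phi(\Phi^{-1}(\mu(S))+d)$~\cite{bl}.
\item[(F4)] If $\nabla V$ is $\beta$-Lipschitz, then $\beta^{-1}I_p\preceq\operatorname{Cov}_\mu\preceq\alpha^{-1}I_p$. These are the Cram\'er--Rao and Brascamp--Lieb inequalities; see~\cite{cp}.
\end{itemize}

\paragraph{Baselines.}
The bound of Li and Spall is Theorem~2 of~\cite{lispall}, which treats $m$, $M$ and the constants in A3 and A4 as fixed. The bound of Chen et al.\ follows from Theorem~3.5 and Remark~5 of~\cite{ccdr}. From an initial law with $\log(1+\chi^2)=\tO(p)$, their sampler takes $S=\tO(\kappa p)$ steps with batches of size $O(1+\delta^2S/\epsilon)$. Its total cost is thus $\tO(\kappa p+\delta^2\kappa^2p^2/\epsilon)$ for total variation error $\epsilon$.

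\section{Sampling Algorithms}

We estimate $f(x)-f(y)$ in two ways, always from new queries. The \emph{mean} $\overline D_n(x,y)$ averages $n$ replies. The \emph{rough estimate} $\widetilde D(x,y)$ is the median of $B$ successive means of $\lceil1+64\delta^2\rceil$ replies each, where $B$ is the least odd integer with $B\ge6L$. It costs at most $C(1+\delta^2)L$ evaluations.

Algorithm~\ref{alg:barker} is a lazy Barker chain with
\[
s=(\kappa p)^{-1/2},\qquad a(t)=\frac1{2(1+e^t)},\qquad T=\lceil C_0\kappa pL\rceil .
\]
Here and below, $C_0,C_1,C_2$ are sufficiently large universal constants. The \emph{clipped} version tries to follow the noise-free chain. The \emph{labelled} version uses only rough estimates and stores the one belonging to its current state.

\begin{algorithm}[ht]
\caption{Noisy Barker chain}\label{alg:barker}
\begin{algorithmic}[1]
\STATE Compute $x_0$ as in Lemma~\ref{lem:start} and draw $X\sim N(x_0,I_p/\kappa)$.
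\STATE \emph{Clipped:} set $n=\lceil1+C_1\delta^2\sqrt T/\epsilon\rceil$. \emph{Labelled:} set $\ell=\widetilde D(X,0)$.
\FOR{$k=1,\dots,T$}
\STATE Draw $Y\sim N(X,s^2I_p)$.
\STATE \emph{Clipped:} set $I=\widetilde D(Y,X)+[-\frac32,\frac32]$. Then replace $X$ by $Y$ with probability $a([\overline D_n(Y,X)]_I)$.
\STATE \emph{Labelled:} set $\ell'=\widetilde D(Y,0)$. Replace $(X,\ell)$ by $(Y,\ell')$ with probability $a(\ell'-\ell)$.
\ENDFOR
\ENSURE $\Pi X$ (clipped) or $(X,\ell)$ (labelled).
\end{algorithmic}
\end{algorithm}

The next definition states what we need from a label.

\begin{definition}[Weighted proposal]\label{def:proposal}
A procedure returning $(X,\ell)\in\R^p\times\R$ is a \emph{weighted proposal} if there is a number $z$, unknown but the same in every call, with the following property. Set $w=e^{\ell-f(X)-z}$ and $G=\{|\log w|\le1\}$. Then, conditionally on any history before the call,
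\begin{equation}\label{eq:proposal}
\PP(G^c)\le C\rho,\qquad \sup_A\bigl|\E[w\one_G\one_A(X)]-\pi(A)\bigr|\le C\rho .
\end{equation}
\end{definition}

Since $w\one_G\le e$, property~\eqref{eq:proposal} survives a change of $C\rho$ in total variation in the law of $(X,\ell)$. Algorithm~\ref{alg:correct} turns a weighted proposal into a sampler. Later trials are rarely reached and receive smaller batches, which keeps a logarithm out of the leading term.

\begin{algorithm}[ht]
\caption{Final correction}\label{alg:correct}
\begin{algorithmic}[1]
\REQUIRE A weighted proposal.
\STATE Draw $(X_0,\ell_0)$ from the proposal and set $\widehat z=\ell_0-\widetilde D(X_0,0)$.
\FOR{$j=1,\dots,J:=\lceil e^8L\rceil$}
\STATE Draw $(X_j,\ell_j)$ from the proposal and set $n_j=\lceil1+C_2\delta^2/(\epsilon j^2)\rceil$.
\STATE With probability $\exp\bigl([\ell_j-\overline D_{n_j}(X_j,0)-\widehat z-4]_{[-8,0]}\bigr)$, stop and return $\Pi X_j$.
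\ENDFOR
\STATE Return $0$.
\end{algorithmic}
\end{algorithm}

\section{Wasserstein Bound and Oracle Complexity for the Barker Chain}

Assumptions A1, A2 and A5 are in force in this section and the next.

\subsection{Estimation Errors and Initialization}

We first bound the errors of the two estimates. The key point is that a mean of $n$ replies changes an acceptance probability by a relative amount of order $\delta^2/n$, although its own error is of order $\delta/\sqrt n$.

\begin{lemma}[Errors of the two estimates]\label{lem:est}
The following hold conditionally on any history.
\begin{itemize}
\item[(i)] A rough estimate has error at most $1/2$ with probability at least $1-\rho^2$.
\item[(ii)] Let $\theta$ and the interval $I$ be determined by the history, with $[\theta-1,\theta+1]\subset I\subset[\theta-8,\theta+8]$. Let $\bar\eta$ be the average of the next $n$ noise terms. If $\psi>0$ is $C^2$ and $|\psi'|,|\psi''|\le\psi$, then
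\[
\bigl|\E\psi([\theta\pm\bar\eta]_I)-\psi(\theta)\bigr|\le C\psi(\theta)\,\delta^2/n .
\]
This applies to $\psi=\exp$ and to $\psi=a$.
\end{itemize}
\end{lemma}

\begin{proof}
By A5, an average of $n$ successive noise terms has mean zero and second moment at most $2\delta^2/n$. Hence each block of a rough estimate has error above $1/2$ with conditional probability at most $1/8$. If each of $B$ successive trials fails with conditional probability at most $1/8$, a union bound over subsets gives
\begin{equation}\label{eq:majority}
\PP(\text{at least half fail})\le2^B8^{-B/2}\le\rho^2 .
\end{equation}
This proves (i).

For (ii), note that $\psi\le e^8\psi(\theta)$ on $I$. Let $r(t)=\psi([\theta+t]_I)-\psi(\theta)-\psi'(\theta)t$. For $|t|\le1$, Taylor's theorem gives $|r(t)|\le C\psi(\theta)t^2$. For $|t|>1$, we have $|r(t)|\le\psi(\theta)(e^8+1+|t|)\le C\psi(\theta)t^2$. Take expectations at $t=\pm\bar\eta$. Finally, with $\sigma=e^t/(1+e^t)$, we have $a'=-\sigma a$ and $a''=\sigma(2\sigma-1)a$.
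\end{proof}

In the analysis we use the \emph{repaired run} of Algorithm~\ref{alg:barker}, in which any rough estimate with error above $1/2$ is replaced by the true difference. The algorithm makes at most $C\kappa pL\le C/\rho$ rough estimates. By Lemma~\ref{lem:est}(i), the actual and repaired runs can be coupled to agree with probability at least $1-C\rho$. The next lemma shows that such a discrepancy is harmless.

\begin{lemma}[From relative entropy to accuracy]\label{lem:convert}
If $\TV(\nu,\nu')\le C\rho$ and $\KL(\nu'\|\pi)\le\epsilon^2/8$, then the image $\Pi\nu$ of $\nu$ under $\Pi$ is $\epsilon$-accurate.
\end{lemma}

\begin{proof}
By (F1) and (F2), $\pi(\|X\|>R_1+t)\le\rho e^{-t^2/2}$ for $t\ge0$. Therefore $\TV(\Pi\pi,\pi)\le\rho$ and $W_2^2(\Pi\pi,\pi)\le2\rho$. Since $\Pi$ is $1$-Lipschitz, Talagrand's inequality gives
\begin{align*}
W_2(\Pi\nu,\pi)&\le W_2(\Pi\nu,\Pi\nu')+W_2(\nu',\pi)+W_2(\Pi\pi,\pi)\\
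&\le2R_1\sqrt{C\rho}+\epsilon/2+\sqrt{2\rho}.
\end{align*}
This is at most $\epsilon$, because $R_1\sqrt\rho\le CpR\rho^{1/4}\le Cc_0^{1/4}\epsilon$. Pinsker's inequality similarly gives $\TV(\Pi\nu,\pi)\le C\rho+\epsilon/4+\rho\le\epsilon$.
\end{proof}

\begin{lemma}[Starting point]\label{lem:start}
There is a procedure that uses at most $C\kappa pL$ rough estimates and, in the repaired run, returns $x_0$ with $\|\nabla f(x_0)\|\le4\sqrt{\kappa p}$.
\end{lemma}

\begin{proof}
Start at $x=0$ and set $\widehat g_i=\sqrt\kappa\,\widetilde D(x+e_i/\sqrt\kappa,x)$ for the coordinate vectors $e_1,\dots,e_p$. If $\|\widehat g\|\le3\sqrt{\kappa p}$, return $x$. Otherwise replace $x$ by $x-\widehat g/\kappa$ and repeat. Stop in any case after $\lceil2\kappa L\rceil+1$ rounds.

In the repaired run, A2 gives $|\widehat g_i-\partial_if(x)|\le\sqrt\kappa$, so $\|\widehat g-\nabla f(x)\|\le\sqrt{\kappa p}$. A point that passes the test therefore has the stated property. At a point that fails it, $\|\nabla f(x)\|>2\sqrt{\kappa p}$. Then $f(x)-f(x_*)>2p$ and
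\[
f(x-\widehat g/\kappa)\le f(x)-\frac{\|\nabla f(x)\|^2-\|\widehat g-\nabla f(x)\|^2}{2\kappa}\le f(x)-\frac{3}{8\kappa}\|\nabla f(x)\|^2 .
\]
By A1, each such step multiplies $f(x)-f(x_*)$ by at most $1-3/(4\kappa)$. The initial gap is at most $\kappa R^2/2\le e^L$, so the test is passed within the allowed rounds.
\end{proof}

\subsection{Mixing with Bounded Label Errors}

We next prove a mixing bound that tolerates arbitrary bounded errors in the labels. No continuity of the error law in $x$ is assumed.

Let $Q_x$ be a Markov kernel from $\R^p$ to $[-\frac12,\frac12]$. Consider the chain $P$ on pairs $(x,u)$ that proposes $y\sim N(x,s^2I_p)$ and $v\sim Q_y$, and accepts with probability $a(f(y)+v-f(x)-u)$. This chain is lazy. Since $e^{-t}a(t'-t)$ is symmetric in $(t,t')$, it is reversible for
\begin{equation}\label{eq:tpi}
\tpi(dx,du)=c_Q^{-1}e^{-u}\,\pi(dx)\,Q_x(du),
\end{equation}
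where the normalizing constant $c_Q$ lies in $[e^{-1/2},e^{1/2}]$.

\begin{lemma}[Mixing bound]\label{lem:mix}
Let $\|\nabla f(x_0)\|\le4\sqrt{\kappa p}$, and start $P$ from $x\sim N(x_0,I_p/\kappa)$ and $u\sim Q_x$. Then its law $\mu_T$ after $T$ steps satisfies $\chi^2(\mu_T\|\tpi)\le\rho^2$.
\end{lemma}

\begin{proof}
\emph{Overlap.} Define the sub-Markov kernel
\[
P_0(x;dy,dv)=\min\{1,e^{f(x)-f(y)}\}\,\varphi_{s^2}(y-x)\,dy\,Q_y(dv).
\]
Then $P((x,u),\cdot)\ge P_0(x;\cdot)/(4e)$. Let $\xi\sim N(0,I_p)$. By A2, symmetry and Jensen's inequality, the total mass of $P_0(x;\cdot)$ is at least
\[
\E\bigl[\one\{\nabla f(x)^\top\xi\le0\}\,e^{-\kappa s^2\|\xi\|^2/2}\bigr]\ge\tfrac12e^{-1/2}>0.3 .
\]
Suppose that $\|x-x'\|\le s/4$ and, without loss of generality, $f(x)\le f(x')$. The two Gaussian proposals are within $2\Phi(1/8)-1<0.1$ in total variation. At every $y$, the acceptance factor for $x'$ is at least that for $x$. Hence $P_0(x;\cdot)$ and $P_0(x';\cdot)$ have a common part of mass at least $0.2$.

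\emph{Conductance.} Let $t=\tpi(A)\in(0,\frac12]$ and $F(A)=\int_AP(\cdot,A^c)\,d\tpi$. We claim that
\begin{equation}\label{eq:cond}
F(A)\ge t\,\Psi(t),\qquad\Psi(t)=c\min\{1,s\sqrt{\log(1/t)}\}.
\end{equation}
Put $S_1=\{x:P_0(x;A^c)<0.1\}$ and $S_2=\{x:P_0(x;A)<0.1\}$, and let $S_3$ be the rest of $\R^p$. By the overlap bound, $S_1$ and $S_2$ are at distance at least $s/4$. Identify $S_i$ with $S_i\times[-\frac12,\frac12]$. Since $F(A)=F(A^c)$,
\[
F(A)\ge c\bigl[\tpi(A\setminus S_1)+\tpi(A^c\setminus S_2)\bigr]\ge c\,\tpi(S_3).
\]
If either term in brackets is at least $t/2$, then~\eqref{eq:cond} follows. Otherwise $\tpi(S_1),\tpi(S_2)\ge t/2$. The $x$-marginal of $\tpi$ is within a factor $e$ of $\pi$, so $\pi(S_1),\pi(S_2)\ge t/6$. With $b=\Phi^{-1}(\pi(S_1))$, (F3) gives
\[
t/6\le\Phi(b)\le\Phi(b+s/4)\le1-\pi(S_2)\le1-t/6 .
\]
Consequently
\[
\pi(S_3)\ge\Phi(b+s/4)-\Phi(b)\ge\tfrac s4\,\Phi'(\Phi^{-1}(t/6))\ge cs\,t\sqrt{\log(1/t)},
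\]
which proves~\eqref{eq:cond}.

\emph{Decay.} Let $\mathcal E(g)=\langle g,g-Pg\rangle$, with norms and inner products in $L^2(\tpi)$. Suppose that $g\ge0$ and $\tpi(g>0)\le t\le\frac12$. Applying~\eqref{eq:cond} to the level sets of $g^2$, and then the Cauchy--Schwarz inequality, gives
\[
\Psi(t)\|g\|^2\le\tfrac12\iint|g^2(\omega)-g^2(\omega')|\,P(\omega,d\omega')\,\tpi(d\omega)\le\sqrt{2\mathcal E(g)}\,\|g\| .
\]
Thus
\begin{equation}\label{eq:cheeger}
\mathcal E(g)\ge\tfrac12\Psi(t)^2\|g\|^2 .
\end{equation}

Write $H_k=d\mu_k/d\tpi$ and $V_k=\chi^2(\mu_k\|\tpi)$. Reversibility gives $H_{k+1}=PH_k$, and laziness gives $V_k-V_{k+1}\ge\mathcal E(H_k)$. Put $g_0=\nabla f(x_0)$. Bounding $f$ from above by A2 and $\int e^{-f}$ from above by A1, we find
\[
H_0(x,u)\le\kappa^{p/2}\exp\bigl(1+\|g_0\|^2/2+g_0^\top(x-x_0)\bigr).
\]
Since $1+V_0=\E_{\mu_0}H_0$, it follows that $\log V_k\le C\kappa p=Cs^{-2}$ for all $k$.

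Apply~\eqref{eq:cheeger} to the positive and negative parts of $H_k$ minus a median. This gives $\mathcal E(H_k)\ge cs^2V_k$. When $V_k\ge8$, apply it also to $g=(H_k-V_k/4)_+$. Here $\tpi(g>0)\le4/V_k$, and $g^2\ge H_k^2-V_kH_k/2$ gives $\|g\|^2\ge V_k/2$. Therefore
\[
\mathcal E(H_k)\ge\mathcal E(g)\ge c\min\{1,s^2\log V_k\}V_k\ge cs^2V_k\log V_k .
\]
As long as $V_k>0$, we conclude that
\[
\log V_{k+1}\le\log V_k-cs^2\max\{1,\log V_k\}.
\]
So $\log V_k\le1$ after $Cs^{-2}\log(2\kappa p)$ steps, and $\log V_k\le-2L$ after a further $Cs^{-2}L$ steps.
\end{proof}

\subsection{Oracle Complexity}

We compare the clipped chain with the noise-free chain in relative entropy. The errors of the individual steps then add in squares.

\begin{theorem}[Complexity of the clipped chain]\label{thm:barker}
Under A1, A2 and A5, the clipped version of Algorithm~\ref{alg:barker} is $\epsilon$-accurate. Its number of evaluations is at most
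\[
C\kappa p(1+\delta^2)L^2+C\,\frac{\delta^2(\kappa pL)^{3/2}}{\epsilon}
=\tO\Bigl(\kappa p+\frac{\delta^2(\kappa p)^{3/2}}{\epsilon}\Bigr).
\]
\end{theorem}

\begin{proof}
The algorithm uses at most $C\kappa pL$ rough estimates and $T$ means of size $n$, which gives the count.

Consider the repaired run and condition on $x_0$. For a proposal $Y$ from $X$, put $\theta=f(Y)-f(X)$. The interval $I$ satisfies the hypothesis of Lemma~\ref{lem:est}(ii). Given the full history, the acceptance probability $a^*$ therefore satisfies $|a^*-a(\theta)|\le\beta a(\theta)$, where $\beta=C\delta^2/n$. By averaging, the same holds given only the initial state, the proposals so far and the earlier decisions. Since $a(\theta)\le1/2$,
\[
\KL\bigl(\mathrm{Ber}(a^*)\,\|\,\mathrm{Ber}(a(\theta))\bigr)\le\frac{(a^*-a(\theta))^2}{a(\theta)(1-a(\theta))}\le\beta^2 .
\]

Let $\nu'$ be the law of the last state of the repaired run. Let $\mu$ be that of the noise-free chain, which is the chain of Lemma~\ref{lem:mix} with $u\equiv0$. The two processes have the same initial law and proposal kernel. The chain rule for relative entropy gives $\KL(\nu'\|\mu)\le T\beta^2$. By the Donsker--Varadhan inequality and Lemma~\ref{lem:mix},
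\[
\KL(\nu'\|\pi)=\KL(\nu'\|\mu)+\E_{\nu'}\log\frac{d\mu}{d\pi}
\le2\KL(\nu'\|\mu)+\log\E_\mu\frac{d\mu}{d\pi}\le2T\beta^2+\rho^2 .
\]
For large $C_1$ this is at most $\epsilon^2/8$. By convexity, the bound persists after averaging over $x_0$. Lemma~\ref{lem:convert} completes the proof.
\end{proof}

\section{A Dimension-Free Leading Term}

In Theorem~\ref{thm:barker}, every step pays for the final accuracy. We now show that a weighted proposal allows this price to be paid once (Lemma~\ref{lem:correct}). We then construct a weighted proposal for each of the two noise models.

\subsection{The Final Correction}

\begin{lemma}[Cost of the correction]\label{lem:correct}
Given a weighted proposal that uses at most $N_0$ evaluations, Algorithm~\ref{alg:correct} is $\epsilon$-accurate and uses at most
\[
C\delta^2/\epsilon+CL(N_0+1+\delta^2)
\]
evaluations.
\end{lemma}

\begin{proof}
The count follows from $\sum_{j\le J}n_j\le2J+2C_2\delta^2/\epsilon$.

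By~\eqref{eq:proposal} and Lemma~\ref{lem:est}(i), we have $|\widehat z-z|\le3/2$ with probability at least $1-C\rho$. Condition on a history of line~1 for which this holds, and put $\alpha=e^{z-\widehat z-4}\le1$. Let $w_j$ and $G_j$ be the weight and the event of Definition~\ref{def:proposal} for trial $j$. Let $E_j$ be the event that trial $j$ is reached, and put $q_j=\PP(E_j)$. Every trial accepts with probability at least $e^{-8}$. Hence
\begin{equation}\label{eq:geom}
q_j\le(1-e^{-8})^{j-1},\qquad\sum_jj^2q_j\le C,\qquad\PP(\text{no trial accepts})\le\rho .
\end{equation}

On $E_j\cap G_j$,
\[
\theta_j:=\ell_j-f(X_j)-\widehat z-4=\log(\alpha w_j)\in[-\tfrac{13}2,-\tfrac32].
\]
Apply Lemma~\ref{lem:est}(ii) with $\psi=\exp$ and $I=[-8,0]$. Given the history up to and including $(X_j,\ell_j)$, the acceptance probability equals $r_jw_j$, where
\begin{equation}\label{eq:rj}
0\le r_j\le e,\qquad|r_j-\alpha|\le\beta j^2,\qquad\beta=C\epsilon/C_2 .
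\end{equation}
The bound $r_j\le e$ holds because $w_j\ge1/e$ on $G_j$.

Define $\lambda_j(A)=\E[w_j\one_{E_j\cap G_j}\one_A(X_j)]$. The event $E_j$ is determined before the $j$th call, so~\eqref{eq:proposal} gives $\sup_A|\lambda_j(A)-q_j\pi(A)|\le C\rho q_j$. Moreover,
\[
\PP(E_j\cap G_j,\ \text{trial $j$ accepts},\ X_j\in A)=\E[r_jw_j\one_{E_j\cap G_j}\one_A(X_j)]=\int_Ag_j\,d\lambda_j ,
\]
where the density $g_j$ can be chosen to satisfy the bounds~\eqref{eq:rj} everywhere. The events $E_j\cap G_j^c$ have total probability at most $C\rho\sum_jq_j\le C\rho$.

Let $\nu$ be the law of the output before projection, and put $g=\sum_jq_jg_j$. These bounds and~\eqref{eq:geom} yield
\[
\sup_A\Bigl|\nu(A)-\int_Ag\,d\pi\Bigr|\le C\rho,\qquad\sup g-\inf g\le2\beta\sum_jj^2q_j\le C\beta .
\]
In particular, $\bar g=\int g\,d\pi$ is within $C\rho$ of $1$. The probability measure $\nu'=(g/\bar g)\pi$ therefore satisfies $\TV(\nu,\nu')\le C\rho$ and
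\[
\KL(\nu'\|\pi)\le\chi^2(\nu'\|\pi)\le C\beta^2\le\epsilon^2/8
\]
for large $C_2$. Now average over the history of line~1, taking $\nu'=\pi$ when $|\widehat z-z|>3/2$, and apply Lemma~\ref{lem:convert}.
\end{proof}

\subsection{Memoryless Noise}

A rough estimate can have a bias of constant order that varies with $x$. Under A6, the labelled chain still has a fixed stationary law, and its label records what is needed to undo this bias.

\begin{theorem}[Complexity under memoryless noise]\label{thm:memoryless}
Under A1, A2, A5 and A6, Algorithm~\ref{alg:correct} with the labelled version of Algorithm~\ref{alg:barker} as its proposal is $\epsilon$-accurate. Its number of evaluations is at most
\[
C\,\frac{\delta^2}{\epsilon}+C\kappa p(1+\delta^2)L^3 .
\]
\end{theorem}

\begin{proof}
By A6, the repaired error $\widetilde D(x,0)-f(x)$ has a conditional law $Q_x$ on $[-\frac12,\frac12]$ that depends only on $x$. Given $x_0$, the pair $(X,u)$ with $u=\ell-f(X)$ in the repaired run is exactly the chain of Lemma~\ref{lem:mix}. In the actual run, the law of the final pair is therefore within $C\rho$ of $\tpi$ in total variation, whatever the earlier history.

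Take $z=-\log c_Q$, so that $w=c_Qe^u$. Under $\tpi$ we have $|\log w|\le1$ surely, and~\eqref{eq:tpi} gives $\E[w\one_A(X)]=\pi(A)$. Hence~\eqref{eq:proposal} holds for the actual run. Apply Lemma~\ref{lem:correct} with $N_0=C\kappa p(1+\delta^2)L^2$.
\end{proof}

\paragraph{Remark.}
If the errors $\zeta$ are i.i.d.\ with the same law at every point, then $Q_x$ does not depend on $x$, and the $x$-marginal of $\tpi$ is $\pi$. By Lemmas~\ref{lem:convert} and~\ref{lem:mix}, the projected state of the labelled chain is then $\epsilon$-accurate without correction. The cost is $C\kappa p(1+\delta^2)L^2$, which is polylogarithmic in $1/\epsilon$ although only the variance is bounded. This is the model in which~\cite{lispall} compares LMC-SPSA with~\cite{roy}.

\subsection{History-Dependent Noise}

Without A6, the labelled chain need not have a stationary law. We replace it by a sequence of Gaussian steps whose means are estimated from noisy data. Whatever the estimates are, the sampler knows the Gaussian densities it has used, so it can compute an exact label. The quality of the estimates matters only for keeping the weight close to one. The next lemma controls the contribution of one step.

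\begin{lemma}[Moments of a one-step weight]\label{lem:gauss}
Let $q(x)\propto\exp(-\|x\|^2/(2h)-U(x))$, where $U$ is convex and $\nabla U$ is $(\gamma/h)$-Lipschitz. Let $\mu$ be the mean of $q$, and let $g$ be the density of $N(\widehat\mu,hI_p)$. If $2\le|\lambda|\le1/(2\gamma)$, then
\[
\log\E_g(q/g)^\lambda\le3\lambda^2\bigl(\gamma^2p+\|\mu-\widehat\mu\|^2/h\bigr).
\]
\end{lemma}

\begin{proof}
By scaling, take $h=1$. Put $\Lambda=\log(q/g)$. Its gradient $\nabla\Lambda=-\nabla U-\widehat\mu$ is $\gamma$-Lipschitz. Integration by parts gives $\E_q\nabla\Lambda=\mu-\widehat\mu$. By (F2),
\[
\mathcal I:=\E_q\|\nabla\Lambda\|^2\le\|\mu-\widehat\mu\|^2+\gamma^2\E_q\|X-\mu\|^2\le\|\mu-\widehat\mu\|^2+\gamma^2p .
\]
Let $r=\lambda-1$ and $q_r\propto qe^{r\Lambda}$. Up to an affine function, the potential of $q_r$ is $\|x\|^2/2+\lambda U(x)$, which is $\frac12$-strongly convex. The log-Sobolev inequalities for $q_r$ and $g$ give $\KL(q\|q_r)\le r^2\mathcal I$ and $\KL(q\|g)\le\mathcal I/2$. Therefore
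\[
\log\E_g(q/g)^\lambda=\log\E_qe^{r\Lambda}=\KL(q\|q_r)+r\KL(q\|g)\le(r^2+|r|/2)\,\mathcal I\le3\lambda^2\mathcal I .\qedhere
\]
\end{proof}

\begin{lemma}[A weighted proposal under A5]\label{lem:path}
Under A1, A2 and A5, there is a weighted proposal that uses $\tO(\kappa p^3+\delta^2\kappa^{3/2}p^{7/2})$ evaluations.
\end{lemma}

\begin{proof}
\emph{Construction.} Set $\gamma=1/(pL^3)$ and $\tau=L^{-2}$, and define
\[
t_k=\frac{(1+\gamma)^{K-k}-1}{\kappa}\quad(0\le k\le K),\qquad h_k=t_k-t_{k+1}=\gamma\Bigl(t_{k+1}+\frac1\kappa\Bigr).
\]
Here $K$ is the least integer for which $t_0\ge(R+\sqrt p)^2/\gamma^2$. Thus $t_K=0$, $\log t_0\le CL$ and $K\gamma\le CL$. For $k<K$, let $b_k(y)$ be the mean of the density proportional to
\begin{equation}\label{eq:posterior}
\exp\bigl(-f(x)-\|x-y\|^2/(2t_k)\bigr).
\end{equation}

Draw $Y_0\sim N(0,(1+t_0)I_p)$, and call this density $g_0$. Given $Y_k$, compute an estimate $\widehat b_k$ of $b_k(Y_k)$ as described below. Then draw
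\[
Y_{k+1}\sim N\Bigl(Y_k+\frac{h_k}{t_k}(\widehat b_k-Y_k),\ h_kI_p\Bigr),
\]
and call this density $g_{k+1}$. Return
\[
X=Y_K,\qquad\ell=\sum_{k=0}^{K-1}\log\varphi_{h_k}(Y_k-Y_{k+1})-\sum_{k=0}^K\log g_k(Y_k).
\]

\emph{Estimating the means.} Let $R_2^2=(K+1)((R+\sqrt p)^2+pt_0)/\rho$. If $\|Y_k\|>R_2$, set $\widehat b_k=0$. Otherwise, rescale space by $\sqrt{1+1/t_k}$. The potential in~\eqref{eq:posterior}, with $y=Y_k$, then satisfies A1 and A2 with constants $1$ and $\kappa$. Its differences are observed with the same noise as those of $f$. The proximal map of $f$ is nonexpansive and fixes $x_*$, so the rescaled minimizer has norm at most $\sqrt{1+1/t_k}\,(R_2+2R)$. This is at most $e^{CL}$, since $t_k\ge\gamma/\kappa$.

Apply Theorem~\ref{thm:barker} to this target with accuracy $\tau/20$. Average the outputs of $n'=\lceil1600p/\tau^2\rceil$ successive runs. Given the earlier runs, each output has bias at most $\tau/20$ and, by (F2), total variance at most $(\sqrt p+1)^2\le4p$. By orthogonality of martingale increments, the average has root mean square error at most $\tau/20+2\sqrt{p/n'}\le\tau/10$. Its error exceeds $\tau/3$ with conditional probability less than $1/8$.

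Form $B$ such averages. Choose one that is within $2\tau/3$ of more than half of them, or the first one if there is none. By~\eqref{eq:majority}, with probability at least $1-\rho^2$ more than half of the averages have error at most $\tau/3$. In that case the chosen one has error at most $\tau$. Undoing the scaling defines $\widehat b_k$. So, whenever $\|Y_k\|\le R_2$,
\begin{equation}\label{eq:meanerror}
\|\widehat b_k-b_k(Y_k)\|\le\tau\sqrt{t_k}
\end{equation}
with conditional probability at least $1-\rho^2$.

There are at most $KBn'=\tO(p^2)$ runs in all, each costing $\tO(\kappa p+\delta^2(\kappa p)^{3/2})$. This is the stated budget. It remains to prove~\eqref{eq:proposal}. We first do so for the \emph{ideal process}, in which $\widehat b_k$ is replaced by $b_k(Y_k)$ whenever~\eqref{eq:meanerror} fails.

\emph{The weight is exact.} Write $\pi_t=\pi*\varphi_t$, with $\pi_0=\pi$. Let $\mathbb Q$ be the law of $(Z+W_{t_k})_{k=0}^K$, where $Z\sim\pi$ and $W$ is an independent Brownian motion. Under $\mathbb Q$, the path is a Markov chain with initial density $q_0=\pi_{t_0}$ and transition densities
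\[
q_{k+1}(y)=\frac{\pi_{t_{k+1}}(y)\,\varphi_{h_k}(Y_k-y)}{\pi_{t_k}(Y_k)} .
\]
By the Brownian bridge formula, $q_{k+1}$ has mean $Y_k+(h_k/t_k)(b_k(Y_k)-Y_k)$. Take $z=\log\int e^{-f}$. The factors $\pi_{t_k}(Y_k)$ telescope, so
\[
w=e^{\ell-f(X)-z}=\prod_{k=0}^K\frac{q_k(Y_k)}{g_k(Y_k)} .
\]
Given everything that precedes it, including all oracle replies, $Y_k$ has density $g_k$. The density $q_k$ depends on that past only through $Y_{k-1}$. Integrating out $Y_K,Y_{K-1},\dots,Y_0$ in turn therefore gives
\begin{equation}\label{eq:exact}
\E[w\,\phi(Y_0,\dots,Y_K)]=\E_{\mathbb Q}\phi\qquad\text{for all measurable }\phi\ge0 .
\end{equation}

\emph{The weight is concentrated.} For $t>0$, differentiation under the integral gives
\[
-\nabla^2\log\pi_t(y)=t^{-1}I_p-t^{-2}\operatorname{Cov}(Z\mid Z+W_t=y).
\]
By (F4), this matrix lies between $I_p/(1+t)$ and $I_p/(t+1/\kappa)$. Thus $q_{k+1}$ satisfies the hypothesis of Lemma~\ref{lem:gauss} with $h=h_k$; for $k+1=K$, use A1 and A2 directly. By~\eqref{eq:meanerror}, the term $\|\mu-\widehat\mu\|^2/h$ in that lemma is at most
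\[
\tau^2\frac{h_k}{t_k}\le\tau^2\Bigl(\gamma+\frac1{K-k}\Bigr).
\]
The density $q_0$ satisfies the hypothesis with $h=1+t_0$, because $1/t_0\le\gamma$. Its mean term is at most $(R+\sqrt p)^2/t_0\le\gamma^2$.

Apply Lemma~\ref{lem:gauss} with $\lambda=\pm2L$ to each factor of $w$, conditionally and in reverse order. This gives
\[
\log\E w^{\pm2L}\le12L^2\bigl[(K+2)\gamma^2p+\tau^2(K\gamma+1+\log K)\bigr]\le C\le L .
\]
By Markov's inequality, $\PP(w>e)\le\rho$ and $\PP(w<1/e)\le\rho$. Also,
\[
\E[w\one_{G^c}]\le e^{1-2L}\E w^{2L}+\PP(w<1/e)\le(e+1)\rho .
\]
Under $\mathbb Q$, the last point has law $\pi$. Together with~\eqref{eq:exact}, these bounds prove~\eqref{eq:proposal} for the ideal process.

\emph{Return to the actual process.} Let $E=\{\max_k\|Y_k\|>R_2\}$. By (F2) and Markov's inequality, $\mathbb Q(E)\le\rho$. For the ideal process, \eqref{eq:exact} then gives
\[
\PP(E)\le\PP(w<1/e)+e\,\E[w\one_E]\le(1+e)\rho .
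\]
Couple the two processes until the first replacement. A replacement requires either $E$ or a failure of~\eqref{eq:meanerror} at a step with $\|Y_k\|\le R_2$. Its probability is at most $(1+e)\rho+K\rho^2\le C\rho$. Hence~\eqref{eq:proposal} holds for the actual process. The whole argument applies conditionally on any history before the call, and $z$ depends only on $f$.
\end{proof}

\begin{theorem}[Complexity under history-dependent noise]\label{thm:general}
Under A1, A2 and A5, there is an $\epsilon$-accurate sampler whose number of evaluations is at most
\[
C\,\frac{\delta^2}{\epsilon}+\tO\bigl(\kappa p^3+\delta^2\kappa^{3/2}p^{7/2}\bigr),
\]
where $C$ is a universal constant.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:correct} with the proposal of Lemma~\ref{lem:path}, and apply Lemma~\ref{lem:correct}.
\end{proof}

\section{Optimality and Comparison with Earlier Bounds}

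We now show that both $\delta^2/\epsilon$ and $p$ are necessary. The lower bound allows the sampler to see individual evaluations. Its potentials have third derivatives of operator norm at most $1/2$, so assumption A3 of~\cite{lispall} does not remove it.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\kappa\ge2$, $R\ge\sqrt p$ and $\epsilon\le1/16$. Suppose that a randomized adaptive sampler uses at most $N$ evaluations and attains $W_2$-error at most $\epsilon$ whenever $\|x_*\|\le R$ and A1, A2, A5 and A6 hold. Then
\[
N\ge\max\Bigl\{\frac p3,\ \frac{\delta^2}{64\,\epsilon}\Bigr\}.
\]
\end{theorem}

\begin{proof}
\emph{The noise term.} Assume $\delta>0$. Put $\beta=8\epsilon\le1/2$ and
\[
f_\pm(x)=\tfrac34\|x\|^2\pm\beta\sin x_1 .
\]
Both Hessians lie between $I_p$ and $2I_p$, and both minimizers have norm at most $1$. Let $q=\min\{1,\beta^2/\delta^2\}$. At each evaluation, the oracle draws a new $\omega\sim\mathrm{Ber}(q)$ and returns
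\[
\widehat f_\pm(x)=\tfrac34\|x\|^2\pm\frac{\omega\beta}{q}\sin x_1 .
\]
This reply is unbiased and has variance at most $\beta^2(1/q-1)\le\delta^2$, so A5 and A6 hold. With common randomness, the runs on $f_+$ and $f_-$ coincide unless some $\omega$ equals $1$. Their output laws thus satisfy $\TV(\nu_+,\nu_-)\le Nq$.

Let $\phi(x)=\sin x_1$, and let $S=\sin\xi$ with $\xi\sim N(0,2/3)$. Then $\E S^2=(1-e^{-4/3})/2$. By symmetry, the targets $\pi_\pm$ satisfy
\[
\E_{\pi_-}\phi-\E_{\pi_+}\phi=\frac{2\,\E[S\sinh(\beta S)]}{\E\cosh(\beta S)}\ge\frac{2\beta\,\E S^2}{\cosh(1/2)}\ge\frac\beta2=4\epsilon .
\]
Since $\phi$ is $1$-Lipschitz and $|\phi|\le1$, the left side is at most $2\epsilon+2Nq$. Hence $N\ge\epsilon/q\ge\delta^2/(64\epsilon)$.

\emph{The dimension term.} Assume $N<p$. Let $\theta$ be uniform on the sphere of radius $\sqrt p$, and give the sampler exact values of $f_\theta(x)=\|x\|^2/2-\theta^\top x$. The target is $N(\theta,I_p)$. Each evaluation reveals one linear functional of $\theta$. By giving extra information if necessary, we may assume that the sampler learns $\theta^\top v_1,\dots,\theta^\top v_N$ for adaptively chosen orthonormal vectors $v_i$.

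Let $P_i$ be the projection onto the span of $v_1,\dots,v_i$. Given the sampler's randomness and the first $i$ replies, $\theta-P_i\theta$ is uniform on a centered sphere in the orthogonal complement. By induction, $\E\|\theta-P_i\theta\|^2=p-i$, so $\E\|P_N\theta\|^2=N$. The output $X$ also satisfies $\E[\theta^\top X]=\E[(P_N\theta)^\top X]$. Using the $W_2$ guarantee for each $\theta$, we obtain
\[
p-\epsilon\sqrt p\le\E[\theta^\top X]\le\sqrt N\,(\E\|X\|^2)^{1/2}\le\sqrt N\,(\sqrt{2p}+\epsilon).
\]
For $\epsilon\le1/16$, this forces $N\ge p/3$.
\end{proof}

Let $N^\star(\epsilon)$ be the least budget with which some sampler attains $W_2$-error at most $\epsilon$ for all admissible targets and oracles.

\begin{corollary}[Optimal oracle complexity]\label{cor:optimal}
Let $\kappa\ge2$, $R\ge\sqrt p$ and $\delta>0$.
\begin{itemize}
\item[(i)] Under A1, A2 and A5, with or without A6, and for every $p$,
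\[
\frac1{64}\le\liminf_{\epsilon\to0}\frac{\epsilon N^\star(\epsilon)}{\delta^2}\le\limsup_{\epsilon\to0}\frac{\epsilon N^\star(\epsilon)}{\delta^2}\le C .
\]
\item[(ii)] Suppose also that A6 holds, $\kappa=O(1)$ and $\epsilon\le1/16$. If $\delta=O(1)$ or $\epsilon\le1/p$, then $N^\star(\epsilon)=\widetilde\Theta(p+\delta^2/\epsilon)$.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} gives the lower bounds. For (i), the second term in Theorem~\ref{thm:general} is polylogarithmic in $1/\epsilon$. For (ii), use Theorem~\ref{thm:memoryless} and note that $p\delta^2=O(p+\delta^2/\epsilon)$ in both cases.
\end{proof}

\paragraph{Comparison at a given accuracy.}
Table~\ref{tab:compare} collects the bounds. Theorem~\ref{thm:barker} lowers both terms of the LMC-SPSA bound. It also reduces the noise term of~\cite{ccdr} by a factor $\sqrt{\kappa p}$, while dropping A6. Theorems~\ref{thm:memoryless} and~\ref{thm:general} remove the whole factor $\kappa^2p^2$ from the coefficient of $1/\epsilon$.

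\begin{table}[ht]
\centering
\caption{Function evaluations for accuracy $\epsilon$ under a variance bound, at fixed $\kappa\ge2$.}
\label{tab:compare}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}llll@{}}
\toprule
Result & Noise & Metric & Evaluations\\
\midrule
Roy et al.~\cite{roy} & independent additive & $W_2$ & $\tO(\max\{1,\delta^2\}p^2/\epsilon^4)$\\
Li and Spall~\cite{lispall} & history-dependent & $W_2$ & $\tO(p/\epsilon^2+\delta^2p^3/\epsilon^3)$\\
Chen et al.~\cite{ccdr} & memoryless & TV & $\tO(p+\delta^2p^2/\epsilon)$\\
\midrule
Theorem~\ref{thm:barker} & history-dependent & $W_2$, TV & $\tO(p+\delta^2p^{3/2}/\epsilon)$\\
Theorem~\ref{thm:memoryless} & memoryless & $W_2$, TV & $C\delta^2/\epsilon+\tO(p(1+\delta^2))$\\
Theorem~\ref{thm:general} & history-dependent & $W_2$, TV & $C\delta^2/\epsilon+\tO(p^3+\delta^2p^{7/2})$\\
Theorem~\ref{thm:lower} & both models & $W_2$ & $\Omega(p+\delta^2/\epsilon)$\\
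\bottomrule
\end{tabular}
\end{table}

\paragraph{Comparison at a given budget.}
With shrinking schedules, Theorem~4 of~\cite{lispall} gives a $W_2$ bound whose leading noise term is $O(\delta^{2/3}pN^{-1/3})$ after $N$ evaluations. By Corollary~\ref{cor:optimal}(i), the best worst-case error for a prescribed budget $N$ lies between $c\delta^2/N$ and $C\delta^2/N$ for all sufficiently large $N$. Only the threshold on $N$ depends on $p$, $\kappa$ and $R$.

\section{Conclusion}

For smooth, strongly log-concave targets observed through function values with bounded noise variance, the cost of $W_2$-accuracy $\epsilon$ is $\Theta(\delta^2/\epsilon)$ as $\epsilon\to0$, with universal constants. The dimension and the condition number enter only through an additive term that is polylogarithmic in $1/\epsilon$. For memoryless noise this term is nearly linear in $p$, which determines the complexity up to logarithms at bounded noise level and condition number. We have not optimized the constants, which are large, and we make no claim about practical performance.

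\textbf{Future work.}
Two gaps remain. For history-dependent noise, the upper and lower bounds match in high dimension only when $\epsilon$ is polynomially small in $p$ or the noise is very weak. We do not know whether the bound of Theorem~\ref{thm:memoryless} holds without A6. In both models, we do not claim that the additive term has the best dependence on $\kappa$ or on large $\delta$.

\end{document}
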